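# A superlinearly convergent method based on normalized gradient differences for convex problems with degenerate minimizers of finite type

Claude

*Autonomous unpublished manuscript*

**Abstract:** We present a randomized minimization method that observes only gradient directions. It uses normalized gradient differences to estimate an affine flow that approximately maps level sets to level sets. Let $f$ be convex and differentiable on $\mathbb R^n$, $n\ge2$. Suppose that $f$ is $C^\infty$ near a minimizer $x^*$ and that $f-f(x^*)$ vanishes to finite order along every line through $x^*$. The Hessian at $x^*$ may be singular or zero. In exact arithmetic, given an open ball containing $x^*$, the method converges almost surely with R-order at least $1+1/w$. Here $w$ is the least common multiple of the vanishing orders divided by the smallest one, and it is not an input. An iteration uses at most $3n^2+4n-2$ directions. If all orders are equal, the R-order is at least two and an iteration eventually uses $4n+1$ directions. We also show that neither $n\ge2$ nor the finite order assumption can be dropped, and that the resulting $\log\log(1/\epsilon)$ dependence on the accuracy is optimal.

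**Keywords:** normalized gradient difference; superlinear convergence; singular Hessian; nonlinear scaling; finite type

**Mathematics Subject Classification:** 90C25, 90C53, 65K05

## 1. Introduction

We study the problem

$$\min f(x),\quad x\in\mathbb R^n, \tag{1.1}$$

where $f$ is convex and differentiable. Write $g(x)=\nabla f(x)$ and $u(x)=g(x)/\|g(x)\|$. A *direction oracle* returns $u(x)$, or reports that $g(x)=0$. It gives no function values and no gradient norms. Away from the minimizers, its answers do not change when $f$ is replaced by $\varphi\circ f$ with $\varphi'>0$.

In 2006, Wei et al. [1] built a conjugate gradient method on the normalized gradient difference

$$y^*_{k-1}=g_k-\frac{\|g_k\|}{\|g_{k-1}\|}g_{k-1}=\|g_k\|\big(u(x_k)-u(x_{k-1})\big),\qquad g_k=g(x_k). \tag{1.2}$$

In 2024, Zhang and Yang [2] used (1.2) in a direction modeled on the memoryless BFGS direction. They proved sufficient descent and global convergence, without a rate. The main benefit of quasi-Newton methods, however, is superlinear convergence [3], and (1.2) does not satisfy the secant relation on which it rests. We ask whether differences of unit gradients can nevertheless give superlinear convergence.

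Related questions have a long history. In 1972, Jacobson and Oksman [4] fitted a homogeneous model to function values and gradients by means of Euler's identity. In 1976, Spedicato [5] derived a variable metric method from invariance to nonlinear scaling. The ellipsoid method [6, 7] needs only directions to generate its cuts. Recent work gives rates for normalized gradient methods [8], for normal direction descent [9], and for accelerated methods based on comparisons [10, 11]. The rates in [6–11] are linear at best.

A singular Hessian is a second obstacle. Newton's method is only linearly convergent on $x^2+y^4$, and the classical remedies require additional regularity of the singularity [12]. In 2004, Li et al. [13] obtained quadratic convergence under an error bound, but at an isolated minimizer that bound forces the Hessian to be nonsingular. In 2006, Leykin et al. [14] restored quadratic convergence for polynomial systems by deflation, which uses higher derivatives and repeatedly enlarges the system. In 2022, Doikov and Nesterov [15] proved superlinear convergence for uniformly convex functions of degree $m$, using derivatives of order at least $m$. Forming such a derivative from gradients takes on the order of $n^{m-1}$ evaluations. In 2024, Davis et al. [16] obtained a nearly linear rate for a gradient method under fourth-order growth.

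We remove both obstacles with one method. For a minimizer $x^*$ and $v\ne0$, let $a(v)$ be the order to which $t\mapsto f(x^*+tv)-f(x^*)$ vanishes at $t=0$. We say that $x^*$ has *finite type* if $f$ is $C^\infty$ near $x^*$ and every $a(v)$ is finite. Then $x^*$ is the only minimizer, and $a$ takes at most $n$ values (see Section 2). Define

$$w=\frac{\operatorname{lcm}\{a(v):v\neq0\}}{\min\{a(v):v\ne0\}}. \tag{1.3}$$

Thus $w=1$ for a nonsingular Hessian and for $\|x\|^4$, while $w=2$ for $x^2+y^4$. Our contributions are the following.

- For $n\ge2$ and every minimizer of finite type lying in a known open ball, our method converges almost surely with R-order at least $1+1/w$. It uses $O(n^2)$ directions per iteration, whatever the vanishing orders. If $w=1$, it eventually uses $4n+1$.
- No method is superlinear on all problems if $n=1$ is allowed or if finite type is dropped. The order $\log\log(1/\epsilon)$ of the number of oracle calls cannot be improved, even with full gradients.
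- For real-analytic convex functions that attain their minimum, directions suffice for superlinear convergence when the solution set has codimension at least two. They do not suffice in codimension one.

To our knowledge, no superlinear rate was known for the direction oracle, even with a nonsingular Hessian. We also know of no such rate for the whole finite type class with $O(n^2)$ full gradients per iteration.

Several ingredients come from earlier work. Lemma 2.2 is Schulz's normal form [17], which we reprove in the version we need. Lemma 2.1 uses the shallow cut of the ellipsoid method, a standard tool for rounding convex bodies [7]. Fitting Euler's identity goes back to [4], and infinitesimal symmetries of manifolds are estimated by least squares in [18].

Section 2 presents and analyzes the algorithm. Section 3 proves the lower bounds, Section 4 treats analytic problems, and Section 5 concludes.

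## 2. New algorithm and convergence analysis

Let $n\ge2$, let $\mathbb B$ be the closed unit ball, and let $\mathbf e_i$ be the coordinate vectors. A *frame* is an invertible affine map $\Phi(\xi)=B\xi+x$. Its *depth* is $\ell(\Phi)=-\ln|\det B|$, and $\sigma_1(\Phi)\ge\dots\ge\sigma_n(\Phi)$ are the singular values of $B$. One oracle call gives the gradient direction of $f\circ\Phi$:

$$u_\Phi(\xi)=\frac{B^Tu(\Phi(\xi))}{\|B^Tu(\Phi(\xi))\|}.$$

We identify a frame $\Phi$ and an affine vector field $V(\xi)=A\xi+b$ with the matrices

$$\Phi=\begin{pmatrix}B&x\\0&1\end{pmatrix},\qquad V=\begin{pmatrix}A&b\\0&0\end{pmatrix}.$$

The flow of $V$ is then $e^{tV}$, and $\operatorname{tr}V=\operatorname{tr}A$ is its divergence.

We first derive a substitute for the secant equation. If the flow of $V$ maps level sets of a smooth function $F$ to level sets, then $\nabla F^TV$ has zero derivative in tangent directions. With $u=\nabla F(\xi)/\|\nabla F(\xi)\|$ and $v\perp u$, this reads

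$$r^T(A\xi+b)+u^TAv=0,\qquad r=\frac{\nabla^2F(\xi)v}{\|\nabla F(\xi)\|}. \tag{2.1}$$

The Jacobian of the unit gradient is $u'=(I-uu^T)\nabla^2F/\|\nabla F\|$. Since the Hessian is symmetric,

$$r=u'v+(v^Tu'u)\,u. \tag{2.2}$$

Hence two normalized gradient differences approximate the coefficients of the linear equation (2.1). The following procedure solves these equations and follows the resulting flow inward.

**Procedure JUMP$(\Phi,\hat w)$**, for $\ell=\ell(\Phi)\ge2$ and an integer $\hat w\ge1$.

1. If $\hat w=1$, let $\mathcal V$ be the space of affine fields for which $A$ is a multiple of $I$. Otherwise let $\mathcal V$ be the space of all affine fields. Set $J=\dim\mathcal V-1$ and $h=e^{-\ell}$.

2. For $j=1,\dots,J$, draw $\xi_j,\zeta_j$ independently and uniformly from $\mathbb B$. Set $u_j=u_\Phi(\xi_j)$, $v_j=(I-u_ju_j^T)\zeta_j$, and
$$y_j=u_\Phi(\xi_j+hv_j)-u_j,\qquad \bar y_j=u_\Phi(\xi_j+hu_j)-u_j,$$
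$$\hat L_j(V)=h^{-1}\big(y_j+(v_j^T\bar y_j)u_j\big)^T(A\xi_j+b)+u_j^TAv_j .$$

3. Let $\hat V$ be the solution of least Frobenius norm of
$$\min\Big\{\sum_j\hat L_j(V)^2:\ V\in\mathcal V,\ \operatorname{tr}V=1,\ \|V\|_F\le\ell\Big\}. \tag{2.3}$$

4. Return $\Psi=\Phi e^{-T\hat V}$, where $T=(\ell-\sqrt\ell)/\hat w$.

Since $\operatorname{tr}\hat V=1$, we always have

$$\ell(\Psi)=\ell+(\ell-\sqrt\ell)/\hat w. \tag{2.4}$$

JUMP is accurate when $\Phi(\mathbb B)$ has roughly the shape of a small sublevel set. To find such frames, we use an ellipsoid method that walks uphill before each cut. Set

$$\alpha=\frac{2n+1}{2n+2},\qquad \beta=\Big(\frac{4n^2-1}{4n^2-4}\Big)^{1/2}.$$

**Procedure CUT$(S)$**, for a frame $S$.

1. Set $z_0=0$. For $i=1,\dots,n$, set $z_i=z_{i-1}\pm\mathbf e_i/(2n^{3/2})$, with the sign chosen so that $u_S(z_{i-1})^T(z_i-z_{i-1})\ge0$.

2. With $\bar u=u_S(z_n)$, return $SH$, where
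$$H(\xi)=\big(\alpha\bar u\bar u^T+\beta(I-\bar u\bar u^T)\big)\xi-(1-\alpha)\bar u.$$

The frames $S_k$ produced by CUT also give an estimate $\hat w_k$ of $w$. If $\ell(S_k)>0$, put

$$\lambda_i=-\ln\sigma_i(S_k)/\ell(S_k),\qquad i=1,\dots,n. \tag{2.5}$$

Find the least integer $\hat p\in[1,k]$ such that every $\hat p\lambda_i$ is within $1/(3\sqrt k)$ of a positive integer, and let $\hat w_k$ be the largest of these $n$ integers. If there is no such $\hat p$, or if $\ell(S_k)\le0$, set $\hat w_k=1$.

**Algorithm 1**

**Step 0:** Input $x_1\in\mathbb R^n$ and $R>0$. Set $S_1(\xi)=\Phi_1(\xi)=x_1+R\xi$ and $k:=1$.

**Step 1:** Compute $\hat w_k$ and $S_{k+1}=\mathrm{CUT}(S_k)$.

**Step 2:** If $\ell(\Phi_k)<2$, go to Step 4. Otherwise compute $\Psi=\mathrm{JUMP}(\Phi_k,\hat w_k)$.

**Step 3:** If
$$\|\Psi(0)-x_k\|\le e^{-\ell(\Phi_k)/k}\quad\text{and}\quad\|\Psi(0)-S_k(0)\|\le k\,\sigma_1(S_k), \tag{2.6}$$
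set $\Phi_{k+1}=\Psi$ and go to Step 5.

**Step 4 (restart):** Set $\Phi_{k+1}=S_{k+1}$.

**Step 5:** Set $x_{k+1}=\Phi_{k+1}(0)$ and $k:=k+1$, and go to Step 1.

If the oracle reports a zero gradient, the algorithm stops, and all later iterates are defined to be that minimizer. Statements about frames refer to those generated before a stop.

The first lemma uses only convexity.

**Lemma 2.1.** Let $S^+=\mathrm{CUT}(S)$ and $t=f(S(z_n))$. Then $f(S(z_i))\le t$ for all $i$, and

$$S(\mathbb B)\cap\{f\le t\}\subset S^+(\mathbb B),\qquad \ell(S^+)=\ell(S)+\kappa,$$

where $\kappa=-\ln(\alpha\beta^{n-1})\in[1/(8n+8),1)$.

*Proof.* By convexity and the choice of signs, $f(S(z_i))$ is nondecreasing in $i$. Let $\xi\in\mathbb B$ satisfy $f(S(\xi))\le t$, and put $\tau=\bar u^T\xi$. Convexity gives $\tau\le\bar u^Tz_n\le1/(2n)$. Moreover,

$$\|H^{-1}(\xi)\|^2\le\frac{(\tau+1-\alpha)^2}{\alpha^2}+\frac{1-\tau^2}{\beta^2}.$$

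The right side is convex in $\tau$ and equals $1$ at $\tau=-1$ and at $\tau=1/(2n)$. This proves the inclusion. Finally, $\kappa\le-\ln\alpha<1$ and $\kappa\ge\frac1{2(n+1)}-\frac3{8(n+1)}$. ■

The rest of this section uses two assumptions.

**Assumption 1.** The function $f:\mathbb R^n\to\mathbb R$, $n\ge2$, is convex and differentiable and has a minimizer $x^*$ of finite type.

**Assumption 2.** $\|x_1-x^*\|<R$.

For the analysis, take $x^*=0$ and $f(0)=0$. The sets $X_j=\{v:f(tv)=O(|t|^j)\text{ as }t\to0\}$ are subspaces, because

$$0\le f(t(v+v'))\le\tfrac12f(2tv)+\tfrac12f(2tv').$$

They decrease from $\mathbb R^n$ to $\{0\}$. We may therefore use orthonormal coordinates in which $X_j=\operatorname{span}\{\mathbf e_i:a_i\ge j\}$, where $a_i=a(\mathbf e_i)$ and $a_1\ge\dots\ge a_n$. This change of the $x$-coordinates does not affect depths, singular values or distances. Put

$$q=\operatorname{lcm}(a_1,\dots,a_n),\quad w_i=q/a_i,\quad p=\sum_iw_i,\quad D_s=\operatorname{diag}(s^{w_1},\dots,s^{w_n}).$$

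Then $1\le w_1\le\dots\le w_n=w$ and $\gcd(w_1,\dots,w_n)=1$. Let $E$ be the linear field with matrix $\operatorname{diag}(w_i/p)$. It satisfies $\operatorname{tr}E=1$ and $e^{tE}=D_{e^{t/p}}$. The letters $C,c$ denote positive constants that may depend on $n,f,x_1,R$ and may change from line to line.

**Lemma 2.2** (Schulz [17]). There is a convex polynomial $P$ with $P(D_sx)=s^qP(x)$ and $P(x)>0$ for $x\ne0$ such that, on every fixed ball,

$$\|s^{-q}f\circ D_s-P\|_{C^3}=O(s)\qquad(s\downarrow0). \tag{2.7}$$

*Proof.* Write $x^{(i)}$ for the coordinates of $x$. By convexity,

$$0\le f(D_sx)\le\frac1n\sum_if(ns^{w_i}x^{(i)}\mathbf e_i)=O(|s|^q).$$

The function $(s,x)\mapsto f(D_sx)$ is smooth for bounded $x$ and small $|s|$. By Taylor's formula with integral remainder, $s^{-q}f(D_sx)$ extends smoothly to $s=0$. Its value $P(x)$ there is the sum of the Taylor monomials of $f$ of weighted degree $q$. This proves (2.7) and the homogeneity. As a limit, $P$ is convex and nonnegative.

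If $P(v)=0$, then $P$ vanishes on the segment $[0,v]$, and hence on the line through it. So the convex set $\{P=0\}$ is a subspace, and it is invariant under $D_2$. If it is nonzero, it contains an eigenvector $v$ of $D_2$, which is supported on coordinates with a common order $a$. Then $f(s^{q/a}v)=O(s^{q+1})$, so $v\in X_{a+1}$. This is a contradiction. ■

The next lemma is where $n\ge2$ is essential. Let $\mathcal K$ be the space of affine fields $U$ for which $\nabla(\nabla P^TU)$ is a multiple of $\nabla P$ at every $x\ne0$.

**Lemma 2.3.** We have $E\in\mathcal K$, and every $U\in\mathcal K$ satisfies

$$\nabla P^TU=\frac qp(\operatorname{tr}U)P. \tag{2.8}$$

If $\operatorname{tr}U=1$, the maps $\Gamma_t=e^{tE}e^{-tU}$ satisfy $P\circ\Gamma_t=P$ and $\|\Gamma_t\|\le C$, where $C$ is independent of $U$ and $t$.

*Proof.* Euler's identity gives $\nabla P^TE=(q/p)P$, so $E\in\mathcal K$. Let $U_0=U-(\operatorname{tr}U)E\in\mathcal K$. For $\tau>0$, the set $\{P=\tau\}$ is the smooth boundary of a convex body, and it is connected because $n\ge2$. Thus $\nabla P^TU_0$ has a constant value $\mu$ on it. The divergence theorem gives

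$$0=\int_{\{P\le\tau\}}\operatorname{div}U_0=\mu\int_{\{P=\tau\}}\|\nabla P\|^{-1}.$$

So $\mu=0$, which proves (2.8).

If $\operatorname{tr}U=1$, then $P\circ e^{tU}=e^{qt/p}P=P\circ e^{tE}$, so $P\circ\Gamma_t=P$. Each $\Gamma_t$ maps the bounded set $\{P\le1\}$, which has interior points, into itself. Affine maps with this property are uniformly bounded. ■

We measure the quality of a frame by

$$N(\Phi)=e^{\ell(\Phi)E}\Phi,\qquad M(\Phi)=\max_{\mathbb B}\,P\circ N(\Phi).$$

Note that $|\det N(\Phi)|=1$. If $M(\Phi)\le\Lambda$, then $N(\Phi)$ lies in a compact set $\mathcal N_\Lambda$ of invertible affine maps. If also $\ell=\ell(\Phi)\ge0$, it follows that

$$\|\Phi(0)\|\le Ce^{-w_1\ell/p},\qquad ce^{-w_i\ell/p}\le\sigma_i(\Phi)\le Ce^{-w_i\ell/p}, \tag{2.9}$$

with constants that depend on $\Lambda$.

**Lemma 2.4.** There is a constant $\Lambda_0$ such that $x^*\in S_k(\mathbb B)$ and $M(S_k)\le\Lambda_0$ for all $k$. Moreover, $\hat w_k=w$ for all large $k$.

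*Proof.* Let $\nu(x)=\max_i|x^{(i)}|^{1/w_i}$. By (2.7) and compactness, on each bounded set we have

$$c\,\nu(x)^q\le f(x)\le C\nu(x)^q. \tag{2.10}$$

Let $t_j>0$ be the value $t$ of Lemma 2.1 for $S_j$. Fix $k$, choose $j\le k$ with the smallest $t_j$, and put $\rho=t_j^{1/q}\le t_1^{1/q}$. Lemma 2.1, Assumption 2 and (2.10) give

$$S_k(\mathbb B)\supset S_1(\mathbb B)\cap\{f\le t_j\}\supset\{\nu\le c\rho\}.$$

In particular $x^*\in S_k(\mathbb B)$. Comparing volumes gives

$$e^{-\ell(S_k)}\ge c\rho^p. \tag{2.11}$$

The points $S_j(z_0),\dots,S_j(z_n)$ lie in $\{f\le t_j\}$, which is contained in the bounded set $\{f\le t_1\}$. By (2.10), their images under $D_\rho^{-1}$ have norm at most $C$. Since $z_0=0$ and $z_i-z_{i-1}=\pm\mathbf e_i/(2n^{3/2})$, we obtain $\|D_\rho^{-1}S_j\|\le C$.

Taking determinants gives $e^{-\ell(S_j)}\le C\rho^p$. Together with (2.11), this yields $\kappa(k-j)\le C$. So $S_k$ is the product of $S_j$ and a bounded number of uniformly bounded maps $H$, and $\|D_\rho^{-1}S_k\|\le C$. By (2.11), we also have $\|e^{\ell(S_k)E}D_\rho\|\le C$. Hence $\|N(S_k)\|\le C$, which bounds $M(S_k)$.

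Since $\ell(S_k)=\kappa k+O(1)$, (2.9) gives $\lambda_i=w_i/p+O(1/k)$ in (2.5). For large $k$, the integer $\hat p=p$ therefore passes the rounding test. If $\hat p<p$, some $\hat pw_i/p$ has distance at least $1/p$ from the integers, because $\gcd(w_1,\dots,w_n)=1$. Such a $\hat p$ fails for large $k$. Thus eventually $\hat p=p$ and $\hat w_k=w$. ■

The main estimate says that JUMP multiplies the depth by almost $1+1/w$ with almost no loss of quality.

**Lemma 2.5.** For every $\Lambda$ there are $\ell_0,C,c>0$ with the following property. Put $\varepsilon(\ell)=Ce^{-c\sqrt\ell}$. If $M(\Phi)\le\Lambda$ and $\ell=\ell(\Phi)\ge\ell_0$, then with probability at least $1-\varepsilon(\ell)$, the procedure $\mathrm{JUMP}(\Phi,w)$ returns a frame $\Psi$ with

$$M(\Psi)\le M(\Phi)+\varepsilon(\ell).$$

*Proof.* Constants may depend on $\Lambda$, and $\ell_0$ is taken sufficiently large. Put

$$N=N(\Phi),\qquad Q=P\circ N,\qquad s=e^{-\ell/p},\qquad \eta=e^{-\sqrt\ell/(4p)}.$$

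*Part 1: the exact equations.* For $V\in\mathcal V$, define the polynomial

$$G_V(\xi,\zeta)=\big(\|\nabla Q\|^2\zeta-(\nabla Q^T\zeta)\nabla Q\big)^T\,\nabla(\nabla Q^TV),$$

where all functions on the right are evaluated at $\xi$. It vanishes identically if and only if $NVN^{-1}\in\mathcal K$. In both cases of JUMP, the space $\mathcal V$ contains $E$ and is invariant under conjugation by frames. Hence

$$\mathcal K_N:=\{V\in\mathcal V:G_V\equiv0\}=N^{-1}(\mathcal K\cap\mathcal V)N.$$

The codimension $m$ of $\mathcal K_N$ in $\mathcal V$ does not depend on $N$. We have $m\le J$ because $E\in\mathcal K$. We have $m\ge1$ because (2.8) excludes nonzero constant fields.

Let $\omega=(\xi_j,\zeta_j)_{j\le J}\in\Omega=\mathbb B^{2J}$. Let $G(\omega)$ be the matrix of the map $V\mapsto(G_V(\xi_j,\zeta_j))_{j\le J}$ in a fixed orthonormal basis of $\mathcal V$. Its kernel contains $\mathcal K_N$, so its rank is at most $m$. The evaluation functionals at the points of $\mathbb B^2$ have common kernel $\mathcal K_N$, so the rank equals $m$ for some $\omega$. Define

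$$\Delta_N(\omega)=\Big(\sum_{G'}(\det G')^2\Big)\prod_{j=1}^J\|\nabla Q(\xi_j)\|^2,$$

where $G'$ runs over the $m\times m$ submatrices of $G(\omega)$. This is a nonzero polynomial in $\omega$. Its degree is at most some $d$ independent of $N$, and its coefficients are continuous in $N$. By compactness, $\max_\Omega\Delta_N\ge c$ for all $N\in\mathcal N_\Lambda$.

We use the Brudnyi–Ganzburg inequality [19]. If $\Delta$ is a polynomial of degree at most $d$, $\Omega\subset\mathbb R^D$ is a convex body, and $Y\subset\Omega$ has positive measure, then

$$\sup_\Omega|\Delta|\le\big(4D\operatorname{vol}\Omega/\operatorname{vol}Y\big)^d\,\sup_Y|\Delta|.$$

It gives $\Pr\{\Delta_N<\eta^2\}\le C\eta^{2/d}$. From now on, suppose that $\Delta_N(\omega)\ge\eta^2$.

The sum of squared minors is the product of the squares of the $m$ largest singular values of $G(\omega)$. These singular values and the norms $\|\nabla Q(\xi_j)\|$ are all at most $C$, so each of them is at least $c\eta$. Therefore

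$$\|\nabla Q(\xi_j)\|\ge c\eta,\qquad\|G(\omega)V\|\ge c\eta\operatorname{dist}(V,\mathcal K_N)\quad(V\in\mathcal V). \tag{2.12}$$

*Part 2: the computed equations.* Let $u_Q$ be the unit gradient of $Q$. Let $L_j(V)$ be the left side of (2.1) for the function $Q$ at $\xi_j$, with $v=(I-u_Qu_Q^T)\zeta_j$. Then $L_j(V)=G_V(\xi_j,\zeta_j)/\|\nabla Q(\xi_j)\|^3$. So the map $L=(L_j)$ vanishes on $\mathcal K_N$, and (2.12) gives

$$\|L(V)\|\ge c\eta\operatorname{dist}(V,\mathcal K_N). \tag{2.13}$$

The function $F=s^{-q}f\circ\Phi=(s^{-q}f\circ D_s)\circ N$ has unit gradient $u_\Phi$. By (2.7), $\|F-Q\|_{C^3(2\mathbb B)}\le Cs$. Since $h\le s=o(\eta)$, we have $\|\nabla F\|\ge c\eta$ within distance $h$ of each $\xi_j$. On these neighborhoods,

$$\|u_\Phi'\|\le C\eta^{-1},\qquad\|u_\Phi''\|\le C\eta^{-2}.$$

At the points $\xi_j$ we also have

$$\|u_\Phi-u_Q\|\le Cs\eta^{-1},\qquad\|u_\Phi'-u_Q'\|\le Cs\eta^{-2}.$$

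The difference quotients $y_j/h$ and $\bar y_j/h$ thus have errors at most $Ch\eta^{-2}$. By (2.2),

$$\|\hat L-L\|\le Cs\eta^{-2}. \tag{2.14}$$

The field $V_0=N^{-1}EN$ lies in $\mathcal K_N$, has trace one, and has norm at most $C$. So it is feasible in (2.3), and $\|\hat L(\hat V)\|\le\|\hat L(V_0)\|\le Cs\eta^{-2}$. Using $\|\hat V\|_F\le\ell$, (2.13) and (2.14), we get $\operatorname{dist}(\hat V,\mathcal K_N)\le C\ell s\eta^{-3}$. Take the nearest point of $\mathcal K_N$ and correct its trace by a multiple of $V_0$. This gives $V\in\mathcal K_N$ with

$$\operatorname{tr}V=1,\qquad\delta:=\|\hat V-V\|\le C\ell s\eta^{-3}. \tag{2.15}$$

*Part 3: the flow.* Apply Lemma 2.3 to $U=NVN^{-1}$. It gives

$$e^{-tV}=N^{-1}e^{-tE}\,\Gamma_tN.$$

Hence $\|e^{-tV}\|\le C_1$ for all $t\ge0$, with $C_1$ independent of $V$. Since $T\le\ell$, (2.15) shows that $C_1\delta T\le1$. Iterating the variation of constants formula, we obtain

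$$\|e^{-T\hat V}-e^{-TV}\|\le C_1(e^{C_1\delta T}-1)\le C\delta T.$$

Since $\ell(\Psi)=\ell+T$,

$$N(\Psi)=e^{TE}Ne^{-T\hat V}=\Gamma_TN+e^{TE}N\big(e^{-T\hat V}-e^{-TV}\big).$$

The choice of $T$ gives $s\|e^{TE}\|=se^{Tw/p}=\eta^4$. Consequently,

$$\|N(\Psi)-\Gamma_TN\|\le C\ell^2\eta.$$

The map $\Gamma_TN$ is bounded, $P\circ\Gamma_T=P$, and $P$ is locally Lipschitz. Hence $M(\Psi)\le M(\Phi)+C\ell^2\eta$. Both $C\ell^2\eta$ and the failure probability $C\eta^{2/d}$ are bounded by a function of the form $\varepsilon(\ell)$. ■

**Theorem 2.1.** Suppose that Assumptions 1 and 2 hold, and let $\{x_k\}$ be generated by Algorithm 1 in exact arithmetic.

(i) Each iteration makes at most $3n^2+4n-2$ calls to the direction oracle. If $w=1$, all but finitely many iterations make at most $4n+1$ calls.

(ii) For every realization, $x_k$ converges to $x^*$ at least R-linearly.

(iii) With probability one, for every $\theta\in(1,1+1/w)$,

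$$\|x_k-x^*\|\le\exp(-\theta^k)\quad\text{for all sufficiently large }k. \tag{2.16}$$

In particular, almost surely as $\epsilon\to0$, accuracy $\epsilon$ is reached within

$$\Big(\frac{3n^2+4n-2}{\ln(1+1/w)}+o(1)\Big)\ln\ln\frac1\epsilon$$

oracle calls. If $w=1$, the numerator can be replaced by $4n+1$.

*Proof.* CUT makes $n+1$ calls. JUMP makes $3J$ calls, where $J=n$ if $\hat w_k=1$ and $J=n^2+n-1$ otherwise. Together with Lemma 2.4, this proves (i).

By Lemma 2.4 and (2.9), $\|S_k(0)\|\le\sigma_1(S_k)\le Ce^{-ck}$. The second test in (2.6) and the restart rule give $\|x_{k+1}\|\le Cke^{-ck}$. This proves (ii).

For (iii), we first show that almost surely there are only finitely many restarts. Apply Lemma 2.5 with $\Lambda=\Lambda_0+1$. For large $j$, put

$$\pi_j=\sum_{k\ge j}\varepsilon(\ell(S_k)).$$

Since $\ell(S_k)=\kappa k+O(1)$, we have $\sum_j\pi_j<\infty$.

Let $j$ be large, so that in particular $\pi_j\le1$ and $\hat w_k=w$ for $k\ge j$. Condition on a restart in iteration $j-1$, so that $\Phi_j=S_j$. Consider the statement

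$$\ell(\Phi_k)\ge\ell(S_k),\qquad M(\Phi_k)\le\Lambda_0+\sum_{i=j}^{k-1}\varepsilon(\ell(S_i)). \tag{2.17}$$

It holds for $k=j$. Suppose that it holds for some $k\ge j$. By Lemma 2.5, except with conditional probability at most $\varepsilon(\ell(S_k))$, the trial frame satisfies

$$M(\Psi)\le M(\Phi_k)+\varepsilon(\ell(S_k))\le\Lambda.$$

By (2.4), $\ell(\Psi)\ge\ell(\Phi_k)+1\ge\ell(S_{k+1})$. Then (2.9) gives

$$\|\Psi(0)-x_k\|\le Ce^{-\ell(\Phi_k)/p},\qquad\|\Psi(0)-S_k(0)\|\le C\sigma_1(S_k).$$

Because $j$ is large, both tests in (2.6) are passed. So $\Phi_{k+1}=\Psi$, and (2.17) holds for $k+1$.

It follows that the probability of a restart in iteration $j-1$ followed by another restart is at most $\pi_j$. By the Borel–Cantelli lemma, the number of restarts is almost surely finite.

Fix such a realization. If the algorithm stops, (2.16) is trivial. Otherwise, for all large $k$, the depths $\ell_k=\ell(\Phi_k)$ satisfy

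$$\ell_k\ge2,\qquad\ell_{k+1}=\ell_k+(\ell_k-\sqrt{\ell_k})/w.$$

Thus $\ell_k\to\infty$ and $\ell_{k+1}/\ell_k\to1+1/w$. By (ii) and the first test in (2.6),

$$\|x_k-x^*\|\le\sum_{i\ge k}\|x_{i+1}-x_i\|\le\sum_{i\ge k}e^{-\ell_i/i}.$$

For $\theta<\theta'<1+1/w$, we have $\ell_i/i\ge(\theta')^i$ for all large $i$. This proves (2.16). ■

## 3. Lower bounds

In this section, a *method* generates points $x_1,x_2,\dots$, each a measurable function of a random seed and of the oracle answers at the earlier points. The index $k$ now counts oracle calls. Output points can be included among the queries at the cost of at most doubling $k$.

Parts (i) and (ii) below use the classical nested interval argument [6]. Part (iii) is a randomized version of the order barrier of Brent et al. [20].

**Theorem 3.1.** Let $n\ge1$ and fix a method.

(i) If the method uses the direction oracle, there is $t^*\in(-1,1)$ such that, for $f(x)=(x^{(1)}-t^*)^2$, almost surely $|x_k^{(1)}-t^*|\ge5^{-3k-1}$ for all large $k$.

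(ii) If the method uses full gradients, there is a convex $C^\infty$ function with a unique minimizer $x^*\in\mathbb B$ such that almost surely $\|x_k-x^*\|\ge5^{-3k-1}$ for all large $k$.

(iii) If the method uses full gradients, there is a strongly convex $C^\infty$ function with minimizer $x^*\in\mathbb B$ such that almost surely $\|x_k-x^*\|\ge\exp(-O(2^k))$.

*Proof.* We prove each bound for a random function. Fubini's theorem then gives a fixed one. Write $t_k=x_k^{(1)}$. In (ii) and (iii) we take

$$f(x)=\psi(x^{(1)})+\sum_{i\ge2}(x^{(i)})^2.$$

*Parts (i) and (ii).* Let $I_0=[-1,1]$. Let $I_{j+1}$ be the second or the fourth closed fifth of $I_j$, according to independent fair coins. Let $t^*$ be the common point of these intervals.

Set $\psi'=-1$ to the left of $I_0$, $\psi'=1$ to its right, and $\psi'(t^*)=0$. On the left component of $I_j\setminus I_{j+1}$, let $\psi'$ increase from $-e^{-j^2}$ to $-e^{-(j+1)^2}$. On the right component, let it increase from $e^{-(j+1)^2}$ to $e^{-j^2}$. In each case use an affine copy of one fixed increasing smooth function that is flat at both ends. The $r$th derivative of $\psi'$ on these components is $O(5^{rj}e^{-j^2})$. So $\psi$ is $C^\infty$ and convex, with unique minimizer $t^*$.

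Let $d(t)=\min\{j:t\notin I_j\}$. Then $|t-t^*|\ge5^{-d(t)-1}$. Both $\psi'(t)$ and the sign of $t-t^*$ are determined by $t$ and the first $d(t)$ coins.

Put $d_k=\max_{i\le k}d(t_i)$. For a fixed seed, $d_k$ is a stopping time for the coins, and the first $d_k$ coins determine $t_{k+1}$. Hence the conditional probability that $d_{k+1}-d_k>j$ is at most $2^{-j}$. The increments are therefore dominated by independent geometric variables of mean two. Almost surely $d_k\le3k$ for all large $k$, which proves (i) and (ii).

*Part (iii).* Let $Z(t)=\sum_{j\ge0}\gamma_jt^j$, with independent standard normal coefficients. Let $\chi$ be smooth, supported in $[-\frac12,\frac12]$, and equal to one on $[-\frac14,\frac14]$. Put $\psi'(t)=t+\chi(t)Z(t)$.

Let $\mathcal A$ be the event that $|\chi Z|\le\frac18$ and $|(\chi Z)'|\le\frac12$ everywhere. It has positive probability, since it occurs when $|\gamma_j|\le c(j+1)$ for all $j$ with $c$ small. On $\mathcal A$ we have $\frac12\le\psi''\le\frac32$ and $|t^*|\le\frac18$. If necessary, extend the rules of the method arbitrarily to all possible answers.

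Given the seed and the earlier answers, $Z(t_k)$ is Gaussian whenever $|t_k|\le\frac14$. Its standard deviation is the distance, in the space of square-summable sequences, from $(t_k^j)_j$ to the span of the sequences $(t_i^j)_j$ with $i<k$ and $\chi(t_i)\ne0$. Let $\Pi_k(t)$ be the product of $(t-t_i)/2$ over these $i$. Its coefficient vector is orthogonal to that span and has norm at most one. So the standard deviation is at least $|\Pi_k(t_k)|$.

By the Borel–Cantelli lemma, almost surely

$$|\psi'(t_k)|\ge k^{-2}|\Pi_k(t_k)|\quad\text{for all large }k\text{ with }|t_k|\le\tfrac14.$$

The conditional variance is positive at every new point of $[-\frac14,\frac14]$. Hence, almost surely on $\mathcal A$, no $t_k$ equals $t^*$.

On $\mathcal A$, put $\epsilon_k=\min\{\frac18,\min_{i\le k}|t_i-t^*|\}$. If $\epsilon_k<\epsilon_{k-1}/2$, then $|t_k|\le\frac14$ and $|t_k-t_i|\ge\epsilon_i/2$ for all $i<k$. For large $k$ this gives

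$$\epsilon_k\ge\frac2{3k^2}\prod_{i<k}\frac{\epsilon_i}4.$$

The same inequality is trivial if $\epsilon_k\ge\epsilon_{k-1}/2$. Therefore $\Sigma_k=-\sum_{i\le k}\ln\epsilon_i$ satisfies $\Sigma_k\le2\Sigma_{k-1}+O(k)$. It follows that $\Sigma_k=O(2^k)$, which proves (iii). ■

## 4. Application in analytic convex problems

For analytic functions, neither uniqueness of the minimizer nor a known radius is needed.

**Theorem 4.1.** Let $f:\mathbb R^n\to\mathbb R$ be convex and real-analytic, with a nonempty solution set $X^*$. Then $X^*$ is an affine subspace. There is a single randomized method, using only the direction oracle and exact arithmetic, that converges almost surely to a minimizer with R-order greater than one whenever $X^*$ has codimension at least two. No method using the direction oracle does this for all such functions with codimension one.

*Proof.* The set $X^*$ is convex. By analyticity, it contains the line through any two of its points, so it is an affine subspace. Let $Y$ be the orthogonal complement of its direction space.

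A finite convex function that is constant on one line is constant on every parallel line. So all gradients lie in $Y$. If $0\ne v\in Y$, the analytic function $v^Tg$ is not identically zero, and hence is nonzero almost everywhere. The directions at $n$ independent Gaussian points therefore span $Y$ almost surely.

The restriction $f|_Y$ has a unique minimizer $x^*$, which has finite type by analyticity. To find a radius, query independent Gaussian points $z_j\in Y$ until the polyhedron

$$\{x\in Y:u(z_j)^T(x-z_j)\le0\ \text{for all }j\}$$

is bounded. This polyhedron contains $x^*$. For each unit vector $v\in Y$ we have $u(x^*+v)^Tv>0$, and the sample sequence is almost surely dense in $Y$. By continuity and compactness of the sphere, finitely many samples exclude every recession direction. So this stage almost surely terminates.

If $\dim Y\ge2$, apply Theorem 2.1 to $f|_Y$, with an open ball containing the polyhedron. The statement on codimension one follows from Theorem 3.1(i). ■

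We give two examples. First, a convex polynomial of degree at most four with a unique minimizer has vanishing orders in $\{2,4\}$. For $n\ge2$, Algorithm 1 therefore has R-order at least $3/2$ on it, whatever the rank of the Hessian.

Second, consider the regression objective $\|Ax-b\|_m$, where $m$ is even, $A$ has full column rank $n\ge2$, and $Ax=b$ is solvable. This objective is not differentiable at the solution. Its $m$th power has the same gradient directions elsewhere and has $w=1$. So Algorithm 1 has R-order at least two on it, eventually with $4n+1$ directions per iteration.

## 5. Conclusions

Normalized gradient differences determine, to high accuracy, the affine flow along which the small level sets of a convex function of finite type shrink. In dimension at least two, this gives superlinear convergence without function values, gradient norms or a nonsingular Hessian. The $\log\log(1/\epsilon)$ dependence on the accuracy is optimal.

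The results are asymptotic and assume exact directions and exact arithmetic. The onset of (2.16) depends on the function and on the random samples, and we make no claim about floating-point performance. For $w>1$, problem (2.3) has on the order of $n^2$ unknowns. We do not know whether $O(n)$ directions per iteration suffice in that case, or whether the dependence of the order on $w$ is necessary.
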